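# Survival Versus Extinction in Multilevel Importance Splitting with Time-Independent Levels and a Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel splitting estimates a small reach probability $\gamma$ with $N$ particles, and returns zero if at some level no particle arrives in time. This paper determines how small $\gamma$ can be before zero becomes the typical outcome. The horizon is finite, and the levels are time-independent thresholds on a function of the state that evolves as a Brownian motion with bounded drift. For $\gamma=N^{-c+o(1)}$ and $N\to\infty$, the critical exponent is
$$c_*=(1-\ln 2)^{-2}\approx 10.62 .$$
For $c>c_*$ the particle system dies out with probability tending to one, wherever the levels are placed. For $c<c_*$ and asymptotically dense levels it survives, and the exponent of its estimate is given by an explicit delay equation. The results hold for fixed assignment, residual multinomial and multinomial splitting with no upper bound on the number of levels, and for multinomial resampling with $O(\ln N)$ levels. For geometric Brownian motion they also locate the level beyond which last-particle adaptive splitting typically fails to terminate.

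**Keywords** Multilevel importance splitting · Interacting particles · Reach probability · Extinction · Delay equation

## 1 Introduction

Safety verification often asks for the probability $\gamma$ that a diffusion enters an unsafe set before a given time. Straightforward Monte Carlo simulation with $N$ runs sees nothing once $\gamma$ is much smaller than $1/N$. The Interacting Particle System (IPS) of Cérou et al. (2006) goes further by placing intermediate levels and copying the particles that reach each level in time. Its estimate is unbiased, but equals zero if all particles fail at some level.

Ma and Blom (2022) study the variance of IPS under four ways of copying: multinomial resampling (MR), multinomial splitting (MS), residual multinomial splitting (RMS) and fixed assignment splitting (FAS). Their simulations contain an observation that a variance comparison does not address. For a geometric Brownian motion they use 1000 particles and ten levels, each with conditional probability $1/10$. If particles succeeded independently with that probability, extinction would have probability below $10^{-44}$. Yet between 25% and 31% of their runs die out, for each of the three methods tested. This raises the question of how far an IPS can get at all, and whether more levels or a better way of copying can take it further.

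For a fixed problem, known bounds on the extinction probability decrease exponentially in $N$ (Del Moral 2004; Cérou et al. 2006). They do not locate the transition when $\gamma$ decreases with $N$. Glasserman et al. (1998) and Dean and Dupuis (2009) show that efficient splitting requires levels adapted to the large deviations of the process. Cérou et al. (2022) compute the resulting variance exponent for adaptive splitting, with $N\to\infty$ taken before the event becomes rare. Extinction is invisible in that order of limits. Bieniek et al. (2012) show that particle systems of Fleming–Viot type can collapse in finite time.

One principle used below comes from front propagation and branching processes: a path is populated only if the expected number of particles along it never falls below one (Brunet and Derrida 1997; Berestycki et al. 2015; see also Champagnat et al. 2026). Berestycki et al. also find optimal paths that first follow the extreme particle and then leave it. In their model the branching rate is prescribed. In IPS it is generated by the failures of the particles themselves, and this feedback determines the threshold.

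The objective of this paper is to prove that the critical reach probability is $N^{-c_*}$, with $c_*=(1-\ln2)^{-2}$. The assumptions are that the level function is time-independent and evolves as a Brownian motion with bounded drift, and that MR uses $O(\ln N)$ levels. No placement of the levels gives a larger exponent, and asymptotically dense levels attain $c_*$ under all four methods. For such levels we also find the exponent of the estimate throughout the survival range. For $4<c<c_*$ the system survives, but underestimates $\gamma=N^{-c+o(1)}$ by a power of $N$.

Section 2 specifies the model and the algorithm. Section 3 characterizes the particle population. Section 4 states and proves the main theorems. Section 5 applies them to geometric Brownian motion, and Section 6 concludes.

## 2 IPS on a Finite Horizon

### 2.1 Reach Probability and Levels

Let $\{x_t\}$ be a time-homogeneous strong Markov process in $\mathbb R^n$ with continuous paths. Let $y:\mathbb R^n\to\mathbb R$ be continuous, and let the initial state satisfy $y(x_0)=0$.

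**Assumption 1:** There are constants $\sigma>0$ and $\nu\ge0$ such that, from every starting point,
$$y(x_t)-y(x_0)=\int_0^t\beta_s\,ds+\sigma W_t,\qquad |\beta_s|\le\nu,$$
with $W$ a standard Brownian motion.

Take deterministic levels $0=L_0<L_1<\dots<L_m$, and let $\tau_k$ be the first time that $y(x_t)\ge L_k$. For a horizon $T$, the reach probability is $\gamma=P(\tau_m<T)$. Paths are assumed to be simulated exactly.

### 2.2 IPS Algorithmic Steps

**Algorithm 1. IPS with $N$ particles**

Start $N$ independent particles at time 0. For $k=1,\dots,m$:

- I. Mutation: simulate the particles independently until they reach $L_k$ or time $T$.
- II. Conditioning: let $S_k$ be the number that reach $L_k$ before $T$, and put $\bar\gamma_k=S_k/N$. If $S_k=0$, set all later $\bar\gamma_j$ to zero and stop.
- III. Selection: discard the particles that failed.
- IV. Splitting: replace survivor $i$ by $K^i$ copies, with $\sum_iK^i=N$.

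The output is $\bar\gamma=\prod_k\bar\gamma_k$, and the survival probability is $\rho_S=P(\bar\gamma>0)$.

MR draws all $N$ copies uniformly with replacement. MS gives each survivor one copy and draws the rest with replacement. RMS and FAS give each survivor $\lfloor N/S_k\rfloor$ copies, and draw the rest with and without replacement respectively.

Put $\kappa=N/S_k$, and let $\chi=1$ for MR and $\chi=0$ otherwise. The multinomial and hypergeometric moment formulas give, conditionally on the past,
$$\mathbb E K^i=\kappa,\qquad \operatorname{Var}K^i\le\kappa-1+\chi,\qquad \operatorname{Cov}(K^i,K^j)\le0\quad(i\ne j).\tag{1}$$
Sections 3 and 4 use no other property of the splitting step.

**Assumption 2:** Under MR, $m\le c_0\ln N$ for a constant $c_0$. Under MS, RMS and FAS, $m$ is unrestricted.

### 2.3 Scaling

The process and the horizon are fixed, while the levels may depend on $N\ge6$. Define
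$$\lambda=\sigma\sqrt{2T\ln N},\qquad z_k=L_k/\lambda,\qquad a_N=z_m .$$
We call the threshold $y=z\lambda$ *position* $z$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$. Up to the end of Section 4, and in the Appendix, units are chosen such that $\sigma=T=1$.

Let $\theta(d)$ be the time needed to increase $y(x_t)$ by $d$. The increment of $y(x_t)$ lies between $W_t-\nu t$ and $W_t+\nu t$. Hence the Brownian first passage formulas give, for every starting point and all $d,s,q>0$,
$$P(\theta(d)\le s)\le e^{-d^2/(2s)+\nu d},\qquad \mathbb E\,e^{-q\theta(d)}\ge e^{-(2\nu+\sqrt{2q})d}.\tag{2}$$
Also $P(\theta(d)<s)\ge P(W_s>d+\nu s)$. For fixed $\delta,s>0$ it follows that, uniformly in the starting point,
$$P(\theta(\delta\lambda)\le s)=N^{-\delta^2/s+o(1)},\tag{3}$$
and likewise with strict inequality. In particular, for $0<a<\infty$, we have $a_N\to a$ if and only if $\gamma=N^{-a^2+o(1)}$.

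## 3 Characterizations of the Particle Population

Assumptions 1 and 2 are in force, and all particle positions lie in $[0,a_N]$. The propositions are proved in Appendix A.

### 3.1 Conditional Mean and Variance

Let $z_k$ be the last level with $z_k\le z$. The *population at $z$* consists of those particles launched from $z_k$ that reach position $z$ before time 1. Each carries its ancestral trajectory up to $z$, and the weight
$$w(z)=\bar\gamma_1\cdots\bar\gamma_k/N .$$
Let $M_z(f)$ be the weighted sum of a function $f$ over this population, and let $\mathcal F_z$ be the history of the run up to $z$. Let $U(z)$ be the largest remaining time of a particle at $z$, with $U(z)=0$ if there is none. Finally, put
$$C(z)=-\ln w(z)/\ln N\in[1,\infty].$$

Then $C$ is nondecreasing with $C(0)=1$, while $U(z)$ and $M_z(1)$ are nonincreasing. Moreover $M_z(1)\le Nw(z)$, with equality at the levels, and $\bar\gamma=N^{1-C(a_N)}$.

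**Proposition 1:** *Let $z<z'$. Let $A$ be an event for the trajectory up to position $z'$, on which $z'$ is reached before time 1. Let $h$ be the conditional probability of $A$ given the trajectory so far. Then*
$$\mathbb E\{M_{z'}(1_A)\mid\mathcal F_z\}=M_z(h),\qquad \operatorname{Var}\{M_{z'}(1_A)\mid\mathcal F_z\}\le(2+\chi m)\,w(z)M_z(h).$$

### 3.2 Populated and Unpopulated Paths

A *grid* is a finite sequence $0=b_0<\dots<b_J$ that does not depend on $N$. Its cells have widths $\delta_j=b_j-b_{j-1}$. Grid points need not be levels. If the trajectory of a particle crosses the cells in times $s_1,s_2,\dots$, then its *speeds* are $\delta_i/s_i$ and its *costs* are $\Gamma_j=\sum_{i\le j}\delta_i^2/s_i$.

**Proposition 2:** *Fix a grid and $B,\varepsilon>0$. Then w.h.p.*
$$M_{b_j}\big(N^{\Gamma_j\wedge B}\big)\le N^\varepsilon\quad\text{for all } j\le J.\tag{4}$$
*On this event every particle at $b_J$ satisfies $\Gamma_j\wedge B\le C(b_j)+\varepsilon$ for all $j\le J$.*

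**Proposition 3:** *Fix a grid, $\varepsilon>0$, and speeds $v_j>0$ with $\sum_j\delta_j/v_j<1$. Put $I_j=\sum_{i\le j}\delta_iv_i$. Then the following implication holds w.h.p.:*
$$I_j\le C(b_{j-1})-\varepsilon\ \text{ for } j=1,\dots,J\quad\Longrightarrow\quad C(b_J)\le1+I_J+\varepsilon .$$

### 3.3 Remaining Time

Propositions 2 and 3 cannot distinguish a very small estimate from zero. The next two results do so. Their constants depend only on $\nu$ and $c_0$.

**Proposition 4:** *For $z<z'$ and $0<\eta\le1$,*
$$\mathbb E\{C(z')-C(z)\,;\,U(z')>\eta\mid\mathcal F_z\}\le c_1\Big(1+\frac{z'-z}{\sqrt\eta}\Big).$$

**Proposition 5:** *For $0<\eta\le1$,*
$$P\big(U(z)\le\eta,\ U(z+7\eta^{1/4})>0\big)\le c_2\,\eta^{1/4}.$$

### 3.4 The Limit Exponent

Let $R$ be the continuous function determined, on successive dyadic intervals, by
$$R(v)=v\quad(0\le v\le2),\qquad vR'(v)=R(v)-R(v/2)\quad(v>2).\tag{5}$$
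Define
$$a_*=\frac1{1-\ln2},\qquad g(z)=2\int_0^zR^{-1}(x)\,dx\quad(0\le z<a_*).\tag{6}$$
A *path* on $[0,z]$ is a continuous, piecewise $C^1$ function $I$ with $I(0)=0$ and $I'>0$. Here $I$ represents accumulated cost and $I'$ represents speed. The *duration* of the path is $\int_0^zdx/I'(x)$.

**Proposition 6:**

*(a) $R$ increases strictly to $a_*$, so that $g$ is well defined. We have $g(z)=z^2$ for $z\le2$, $g(z)>z^2$ for $z>2$, and $g(z)\to\infty$ as $z\uparrow a_*$.*

*(b) For $0<z<a_*$ there is a path $I_z$ on $[0,z]$ of duration 1, with $I_z\le1+g$ and $I_z(z)=g(z)$.*

*(c) For $z=R(v)>0$, put $z^-=0$ if $v\le2$ and $z^-=R(v/2)$ otherwise. Let $I$ be a path on $[0,z]$ of duration at most 1, with $I\le1+g+\varepsilon$ on $[0,z^-]$ for some $\varepsilon>0$. Then $I(z)\ge g(z)-\varepsilon v^2/4$.*

## 4 The Survival Threshold

Theorem 1 gives extinction beyond $a_*$, and Theorem 2 describes the estimate before $a_*$. Both hold for each of MR, MS, RMS and FAS under Assumptions 1 and 2.

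**Theorem 1:** *If $\liminf a_N>a_*$, then $\rho_S\to0$, whatever the placement of the levels. In particular this holds if $\gamma=N^{-c+o(1)}$ with $c>(1-\ln2)^{-2}$.*

**Theorem 2:** *If $a_N\to a\in(0,a_*)$ and $\max_k(z_k-z_{k-1})\to0$, then $\rho_S\to1$ and*
$$-\frac{\ln\bar\gamma}{\ln N}\longrightarrow g(a)\quad\text{in probability}.\tag{7}$$

**Proof of Theorem 1:** The idea is to compare a surviving trajectory with slower competitors, obtained by capping its speed. While such a competitor has time left, it keeps the particle weights from becoming small. This limits the cost that the survivor can afford.

Choose rational numbers $a_*<b'<b<\liminf a_N$ with $b-b'<1$. We first prove that, for every $B>1$,
$$P\big(U(b)>0,\ C(b)\le B\big)\to0.\tag{8}$$

*Step 1: a finite family of tests.* Put
$$V=\frac{B+1}{b-b'},\qquad \alpha=\Big(1-\frac{(b-b')^2}{B+1}\Big)^{1/2}.$$
Choose $\varepsilon,\delta\in(0,1)$ such that $J=b/\delta$ and $J'=b'/\delta$ are integers and $\omega=2\varepsilon+V\delta$ satisfies
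$$\omega\le1-\alpha,\qquad 2+\omega<2(1-\ln2)\,b'.\tag{9}$$
Use the grid $b_j=j\delta$ and write $C_j=C(b_j)$.

Apply Proposition 2 with $B+1$ in place of $B$. Apply Proposition 3 on every initial part of the grid, to every sequence of speeds that has duration less than 1 and consists of integer powers of $\alpha$ in $[\alpha^2\delta,V]$. There are finitely many such sequences, so w.h.p. all conclusions hold together. We show that they are incompatible with the event in (8).

*Step 2: sorting the survivor.* On that event, take a particle at $b$ and sort its speeds as $v_1\le\dots\le v_J$. Each exceeds $\delta$. Sorting preserves the duration and does not increase the partial sums of the speeds. Since $C_j+\varepsilon<B+1$, Proposition 2 gives
$$I_j:=\delta\sum_{i\le j}v_i\le\Gamma_j\le C_j+\varepsilon\le B+1.\tag{10}$$
The last $J-J'$ cells have total width $b-b'$ and total cost at most $B+1$. Therefore $v_{J'}\le V$. By the Cauchy–Schwarz inequality these cells take at least time $(b-b')^2/(B+1)$, so
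$$t:=\sum_{i\le J'}\delta/v_i<\alpha^2 .$$

*Step 3: capping the speed.* Fix $v\ge1$, and let $j\in\{0,\dots,J'\}$ be the largest index with $\sum_{i\le j}\delta/(v_i\wedge v)\le t$. For $i\le j$, let $\tilde v_i$ be the integer power of $\alpha$ in the interval $(\alpha^2(v_i\wedge v),\,\alpha(v_i\wedge v)]$. This sequence has duration at most $t/\alpha^2<1$, so it is one of the tests of Step 1.

For $1\le r\le j$, it follows from (9), (10) and $C_{r-1}\ge1$ that
$$\delta\sum_{i\le r}\tilde v_i\le\alpha I_r\le\alpha(C_{r-1}+\varepsilon+V\delta)\le C_{r-1}-\varepsilon .$$
Proposition 3 thus yields $C_j\le1+\varepsilon+\delta\sum_{i\le j}(v_i\wedge v)$, which also holds if $j=0$. Together with (10) this gives $\delta\sum_{i\le j}(v_i-v)^+\le1+2\varepsilon$. With $j^+=\min(j+1,J')$ we obtain
$$\delta\sum_{i\le j^+}(v_i-v)^+\le1+\omega.\tag{11}$$
By the choice of $j$, we also have $\sum_{i\le j^+}\delta/(v_i\wedge v)\ge t$. Equivalently,
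$$\sum_{j^+<i\le J'}\frac1{v_i}\le\sum_{i\le j^+}\frac{(v_i-v)^+}{v\,v_i}.\tag{12}$$

*Step 4: averaging over the cap.* For $v,s>0$ define
$$\psi(v,s)=\frac{\min\{v,(s-v)^+\}^2}{s},\qquad F(v)=\delta\sum_{i\le J'}\psi(v,v_i).$$
For $v\ge1$, (12) and (11) give
$$F(v)\le\delta\sum_{i\le j^+}\frac{((v_i-v)^+)^2}{v_i}+\delta v^2\sum_{j^+<i\le J'}\frac1{v_i}\le\delta\sum_{i\le j^+}(v_i-v)^+\le1+\omega .$$
For $v\le1$ we use $F(v)\le v^2t\le v^2$. On the other hand, for every $s>0$,
$$\int_0^\infty\psi(v,s)\frac{dv}{v^2}=\frac12+\int_{1/2}^1\Big(\frac1x-1\Big)^2dx=2(1-\ln2).$$
Hence
$$2(1-\ln2)\,b'=\int_0^\infty F(v)\frac{dv}{v^2}\le1+(1+\omega).$$
This contradicts (9) and proves (8).

*Step 5: extinction.* Take $\eta\in(0,1]$ with $b+7\eta^{1/4}<\liminf a_N$. For large $N$, Proposition 5, and Proposition 4 with Markov's inequality, give
$$\rho_S\le c_2\eta^{1/4}+\frac{c_1(1+b/\sqrt\eta)}{B-1}+P\big(U(b)>0,\ C(b)\le B\big).$$
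Let $N\to\infty$, then $B\to\infty$, and then $\eta\to0$. **Q.E.D.**

**Proof of Theorem 2:** Continue the levels beyond $a_N$ with spacing $1/\ln N$ in position, until they pass $a_*$. This preserves Assumption 2 and does not affect the run up to $a_N$. Since $C$ is monotone and $g$ is continuous, it suffices to prove
$$C(z)\to1+g(z)\quad\text{in probability}\tag{13}$$
for each fixed $z<a_*$.

Put $\zeta_0=0$ and $\zeta_r=R(2^r)$ for $r\ge1$, so that $\zeta_r\uparrow a_*$. Statement (13) holds at $z=0$. Assume it on $[0,\zeta_r]$, and let $z=R(v)\in(0,\zeta_{r+1}]$. Then $z^-\le\zeta_r$.

*Lower bound.* Let $0<\varepsilon<1/2$. Choose a grid of $[0,z]$ that contains $z^-$, such that $g$ varies by at most $\varepsilon$ on each cell. Apply Proposition 2 with $B=g(z)+2$. By the induction hypothesis, w.h.p. every particle at $z$ satisfies
$$\Gamma_j\le1+g(b_j)+2\varepsilon\quad\text{whenever } b_j\le z^-.$$
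The linear interpolation of its costs is a path of duration less than 1, bounded by $1+g+3\varepsilon$ on $[0,z^-]$. Proposition 6(c) gives $\Gamma_J\ge g(z)-\varepsilon v^2$. Hence (4) implies that w.h.p.
$$M_z(1)\le N^{-g(z)+\varepsilon(1+v^2)}.$$

The same argument applies at any $z'\in(0,z)$. For large $N$ there is a level in $[z',z]$, so $Nw(z)\le M_{z'}(1)$. Taking $z'$ close to $z$, we conclude that for every $\varepsilon>0$ and every $z\le\zeta_{r+1}$,
$$C(z)\ge1+g(z)-\varepsilon\quad\text{w.h.p.}\tag{14}$$

*Upper bound.* Take $z''\in(z,a_*)$. The restriction of $I_{z''}$ to $[0,z]$ has duration less than 1. So does its multiple $I=\alpha I_{z''}$, for some $\alpha<1$ close to 1.

Let $0<\varepsilon\le(1-\alpha)/3$, and choose a grid of $[0,z]$ on whose cells $g$ varies by at most $\varepsilon$. By the Cauchy–Schwarz inequality, linear interpolation of $I$ on this grid does not increase its duration. By (14), w.h.p.
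$$I(b_j)\le\alpha(1+g(b_j))\le1+g(b_{j-1})-2\varepsilon\le C(b_{j-1})-\varepsilon\quad\text{for all } j\ge1 .$$
Proposition 3 gives $C(z)\le1+g(z'')+\varepsilon$ w.h.p. Letting $\varepsilon\downarrow0$ and $z''\downarrow z$ completes the induction. **Q.E.D.**

## 5 Geometric Brownian Motion Example

### 5.1 Levels with Equal Conditional Probabilities

The example of Ma and Blom (2022) is $dX_t=(\mu+\sigma^2/2)X_t\,dt+\sigma X_t\,dW_t$ with $\mu,\sigma>0$. Assumption 1 holds with $x_t=\ln(X_t/X_0)$ and $y(x)=x$. Their levels are chosen such that $P(\tau_k<T)=p^k$, with $p=1/10$.

**Corollary 1:** *Fix $p\in(0,1)$ and continue these levels indefinitely. Under each of MR, MS, RMS and FAS, the number $k_N$ of levels that the IPS reaches satisfies*
$$\frac{k_N\ln(1/p)}{\ln N}\longrightarrow\frac1{(1-\ln2)^2}\quad\text{in probability}.$$

**Proof:** Fix $a>0$ and take $m=\lfloor a^2\ln N/\ln(1/p)\rfloor$. Then Assumption 2 holds and $a_N\to a$. For fixed $z<z'$, the ratio of the reach probabilities of positions $z$ and $z'$ tends to infinity by (3). Thus $[z,z']$ eventually contains a level, and the level spacing tends to zero. Apply Theorem 1 for $a>a_*$ and Theorem 2 for $a<a_*$. **Q.E.D.**

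Table 1 compares the true exponent with that of the estimate. Its entries follow by integrating (5) and using identity (17) below.

**Table 1** Exponents in $\gamma=N^{-a^2+o(1)}$ and $\bar\gamma=N^{-g(a)+o(1)}$, at $a=R(v)$

| $v$ | 2 | 3 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| $a^2$ | 4 | 5.72 | 6.83 | 8.62 | 10.62 |
| $g(a)$ | 4 | 5.93 | 7.45 | 11.03 | $\infty$ |

A survival rate close to 100% therefore does not indicate an accurate estimate. These results are first-order in $\ln N$, and they do not predict the percentages observed at $N=1000$.

### 5.2 Adaptive Levels

Last-particle adaptive splitting (Cérou and Guyader 2007; Cérou et al. 2019) repeatedly removes the trajectory with the smallest maximum on $[0,T]$. It copies a uniformly chosen other trajectory up to the hitting time of that maximum, and continues the copy independently.

Let $\Lambda_1<\Lambda_2<\cdots$ be the successive removed maxima of $x_t$, and let $\Lambda_\infty$ be their limit. For a target $L$, let $n(L)$ be the number of $\Lambda_j$ below $L$. The algorithm terminates if $n(L)<\infty$. Its estimate is $\hat\gamma=(1-1/N)^{n(L)}$, which we read as zero otherwise. The termination result of Cérou et al. (2019) assumes a uniform lower bound on the probability of reaching the target. That assumption fails when little time remains.

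**Corollary 2:** *For the geometric Brownian motion of Section 5.1,*
$$\frac{\Lambda_\infty}{\sigma\sqrt{2T\ln N}}\longrightarrow\frac1{1-\ln2}\quad\text{in probability}.$$
*If $L/\lambda\to a>a_*$, then w.h.p. the algorithm never terminates. If $L/\lambda\to a\in(0,a_*)$, then w.h.p. it terminates, and $\hat\gamma$ satisfies (7).*

**Proof:** We index the algorithm by level, as in Cérou et al. (2019). The passage times of the $N$ particles then follow the increments of independent right-continuous inverse Gaussian subordinators. When one passage time exceeds $T$, it is replaced by that of a uniformly chosen other particle.

Almost surely the subordinators have no common jump and no jump at $L$. They are driftless and strictly increasing, so each crossing of $T$ is almost surely a jump from strictly below $T$ to strictly above it (Bertoin 1996, Sect. III.2).

Fix $N$ and run FAS on the levels $kL/m$ with the same increments. When exactly one particle fails, FAS replaces it by a uniformly chosen survivor. Use the same successive uniform choices in both algorithms.

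We claim that, for each $j$ with $\Lambda_j<L$ and all large $m$, the first $j$ failures of FAS occur singly, for the same particles, in the cells containing $\Lambda_1,\dots,\Lambda_j$. We also claim that the passage times at the end of these cells differ between the algorithms by $o(1)$ as $m\to\infty$.

Both claims follow by induction on $j$. Between failures the differences are constant. Since crossings are strict, an $o(1)$ difference changes neither the next failing particle nor its cell. A replacement adds to the difference at most the increments of two subordinators from $\Lambda_j$ to the end of its cell. These tend to zero by right-continuity.

Consequently, almost surely, $\bar\gamma=\hat\gamma$ for all large $m$ if $n(L)<\infty$, and $\bar\gamma\to0$ otherwise. Choose $m=m_N\ge N$ so large that, with probability at least $1-1/N$, either $\bar\gamma=\hat\gamma$, or $\hat\gamma=0$ and $\bar\gamma\le e^{-N}$. Theorems 1 and 2 put no upper bound on $m$ under FAS, and so give the two assertions about the target. These imply the limit of $\Lambda_\infty$. **Q.E.D.**

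## 6 Conclusion

This paper has determined the range of IPS on a finite horizon, for a time-independent level function that evolves as a Brownian motion with bounded drift. Straightforward simulation with $N$ runs sees probabilities down to $N^{-1}$. To first order in the exponent, splitting with dense levels sees probabilities down to $N^{-1/(1-\ln2)^2}$, and no placement of levels does better. The threshold is the same for FAS, RMS and MS, and for MR with $O(\ln N)$ levels.

The critical case $a=a_*$ and lower-order corrections remain open. The theorems do not cover levels that depend on the remaining time, which can reward early arrival directly.

## Appendix A. Proofs of the Propositions

### Proof of Proposition 1

We use the separation into diagonal and off-diagonal pairs that is familiar from Cérou et al. (2011). At each stage between $z$ and $z'$, let $w$ be the current weight and let $h_i\in[0,1]$ be the conditional probability of $A$ for particle $i$. Put
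$$H=w\sum_ih_i,\qquad O=w^2\sum_{i\ne j}h_ih_j .$$
Particles move independently, and failed particles have $h_i=0$. Hence mutation and selection preserve the conditional means of $H$ and $O$.

Splitting changes the weight to $w'=w/\kappa$. By (1) it preserves the conditional mean of $H$. Thus $H$ is a martingale, which proves the first assertion.

By (1), $\mathbb E K^iK^j\le\kappa^2$ for $i\neq j$, and $\mathbb EK^i(K^i-1)\le\kappa^2-1+\chi$. The conditional mean increase of $O$ in a splitting is therefore at most
$$w'^2(\kappa^2-1+\chi)\sum_ih_i^2\le\big(2(w-w')+\chi w\big)H .$$
Both $w$ and $w'$ are known just before the splitting. Under the expectation we may thus replace $H$ by its final value $M=M_{z'}(1_A)$. The weight differences then telescope, which gives
$$\mathbb E\{O_{z'}\mid\mathcal F_z\}\le O_z+\mathbb E\big\{\big[2w(z)-2w(z')+\chi m\,w(z)\big]M\mid\mathcal F_z\big\}.$$
The variance bound follows from $M^2=O_{z'}+w(z')M$ and $O_z\le M_z(h)^2$. **Q.E.D.**

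### Proof of Proposition 2

Write $\ell=\ln N$ and consider one trajectory without splitting. By (2), given the past, the cost $\xi$ of cell $i$ satisfies $P(\xi\ge x)\le e^{\nu\delta_i\lambda}e^{-\ell x}$. Integrating this tail gives $\mathbb E e^{(\ell-1)\xi}\le\ell e^{\nu\delta_i\lambda}$.

Also $N^{\Gamma_j\wedge B}\le e^Be^{(\ell-1)\Gamma_j}$. The mean identity of Proposition 1 and the strong Markov property yield
$$\mathbb E\,M_{b_j}\big(N^{\Gamma_j\wedge B}\big)\le e^B\ell^je^{\nu b_j\lambda}=N^{o(1)} .$$
Markov's inequality proves (4). A particle at $b_J$ has an ancestor at $b_j$, which contributes $N^{-C(b_j)+\Gamma_j\wedge B}$ to the left side of (4). This proves the last assertion. **Q.E.D.**

### Proof of Proposition 3

Let $A_j$ be the event that each cell $i\le j$ is crossed within time $\delta_i/v_i$. On $A_j$, position $b_j$ is reached before time 1. Let $p_i$ be the infimum, over starting points, of the probability of such a crossing of cell $i$. By (3),
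$$\mu_j:=\prod_{i\le j}(p_i/2)=N^{-I_j+o(1)} .$$
Write $Z_j=M_{b_j}(1_{A_j})$, so that $Z_0=\mu_0=1$. Consider the $\mathcal F_{b_{j-1}}$-measurable event
$$Z_{j-1}\ge\mu_{j-1},\qquad w(b_{j-1})\le N^{-I_j-\varepsilon}.$$
On this event the conditional mean of $Z_j$ is at least $2\mu_j$. By Proposition 1 and Chebyshev's inequality, the conditional probability that $Z_j<\mu_j$ is at most
$$2(2+\chi m)N^{-I_j-\varepsilon}/\mu_j=N^{-\varepsilon+o(1)}.$$
A union bound over $j$ shows that w.h.p. the hypothesis implies $Nw(b_J)\ge Z_J\ge\mu_J$. For large $N$ this gives the conclusion. **Q.E.D.**

### Proof of Proposition 4

For a bounded random variable $X\ge2$ with mean $\bar X$,
$$\mathbb E\frac1X=\frac1{\bar X}+\mathbb E\frac{(X-\bar X)^2}{\bar X^2X}.$$
Jensen's inequality therefore gives
$$\mathbb E\ln X\ge\ln\bar X-\ln\Big(1+\frac{\operatorname{Var}X}{2\bar X}\Big).\tag{15}$$

Put $q=2\ln N/\eta$. Give a particle with remaining time $u$ the score $G(u)=e^{-q(\eta-u)^+}$, and let $\Sigma$ be the sum of the scores. We follow $\Psi=\ln(2+\Sigma)$ from $z$ through the levels in $(z,z']$. We stop, before selection, at the first level at which no particle has remaining time greater than $\eta$.

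*Mutation over a level distance $d$.* For this calculation, let failed particles continue until they reach the level. Their remaining time is then nonpositive, and is $-\infty$ if they never arrive.

We have $G(u)e^{-q\theta}\le G(u-\theta)\le G(u)\le1$. Let $X$ be the new value of $2+\Sigma$. The score losses are independent and lie in $[0,1]$, so $\operatorname{Var}X\le2+\Sigma-\bar X$. By (15) and (2), the conditional mean change of $\Psi$ is at least
$$2\ln\frac{\bar X}{2+\Sigma}\ge-2(2\nu+\sqrt{2q})\,d .$$

*Selection.* Each failed particle has score at most $N^{-2}$. Since $1-S_k/N\le\ln\kappa$ and $N\ge6$, removing them lowers $\Psi$ by at most
$$\frac{N-S_k}{2N^2}\le\frac{\ln\kappa}{12}.$$

*Splitting.* Here $\Sigma\ge1$, because we have not stopped. Let $X$ again be the new value of $2+\Sigma$. Then $\bar X=r(2+\Sigma)$, where
$$r=1+(\kappa-1)\frac{\Sigma}{2+\Sigma}\ge\kappa^{1/3}.$$
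By (1), $\operatorname{Var}X\le(\kappa-1+\chi)\Sigma$, so that
$$\operatorname{Var}X/\bar X\le(r-1)/r+\chi\le\ln r+\chi .$$
By (15), the conditional mean change of $\Psi$ is at least $\frac12\ln r-\frac12\chi\ge\frac16\ln\kappa-\frac12\chi$.

The variable $\Psi$ stays in $[\ln2,\ln(N+2)]$, an interval of length at most $\ln N$. Adding the three estimates gives
$$\frac1{12}\mathbb E\Big\{\sum\ln\kappa\Bigm|\mathcal F_z\Big\}\le\ln N+\frac{\chi m}2+2(2\nu+\sqrt{2q})\,\lambda(z'-z),$$
where the sum runs over the splittings made before stopping.

On $\{U(z')>\eta\}$ no stopping occurs, and the sum equals $(C(z')-C(z))\ln N$. Elsewhere it is nonnegative. Since $\lambda\sqrt{2q}=2\sqrt2\,\ln N/\sqrt\eta$ and $\lambda\le\sqrt2\ln N$, division by $\ln N$ and Assumption 2 complete the proof. **Q.E.D.**

### Proof of Proposition 5

Let $0<u\le1$, $D=u^{-1/4}$ and $z'=z+u^{1/4}=z+D\sqrt u$. Condition on $\mathcal F_z$, and suppose that $0<U(z)\le u$. Proposition 4 gives
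$$P\big(U(z')>u/2,\ C(z')-C(z)>D^2\mid\mathcal F_z\big)\le c_1(1+\sqrt2D)/D^2 .$$

To arrive at $z'$ with remaining time greater than $u/2$, a trajectory must travel from $z$ to $z'$ within time $u/2$. By Proposition 1 and (2), the total weight of such particles has conditional mean at most $w(z)N^{1+2\nu D-2D^2}$.

If one such particle exists and $C(z')-C(z)\le D^2$, then this total weight is at least $w(z)N^{-D^2}$. That event therefore has conditional probability at most $N^{1+2\nu D-D^2}$. This is at most $1/D$ once $D$ exceeds a constant depending only on $\nu$. Enlarging the constant to cover smaller $D$, we obtain
$$P\big(U(z)\le u,\ U(z+u^{1/4})>u/2\big)\le c_3\,u^{1/4}.$$

Apply this successively with $u_j=2^{-j}\eta$, $j\ge0$. Because $\sum_ju_j^{1/4}\le7\eta^{1/4}$, the total distance is at most $7\eta^{1/4}$ and the total exceptional probability is at most $7c_3\eta^{1/4}$. Outside the exceptional events, $U(z)\le\eta$ implies $U(z+7\eta^{1/4})\le u_j$ for every $j$. **Q.E.D.**

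### Proof of Proposition 6

Let $\phi=R'$. Then $\phi=1$ on $[0,2)$ and $\phi(2+)=1/2$. By (5), $\phi$ is continuous on $(2,\infty)$, and there
$$\phi(v)=\frac1v\int_{v/2}^v\phi(s)\,ds,\qquad \phi'(v)=-\frac{\phi(v/2)}{2v}\quad(v\ne4).\tag{16}$$

*(a)* The first identity in (16) excludes a first zero of $\phi$, so $\phi>0$. Integrating it over $(2,V)$ and exchanging the integrals gives
$$\int_2^V\phi\le\int_1^2\ln s\,ds+\ln2\int_2^V\phi .$$
Hence $\int_2^\infty\phi$ is finite. For $V=\infty$ the same calculation gives equality, so
$$R(\infty)=2+\frac{2\ln2-1}{1-\ln2}=a_* .$$

Clearly $g(z)=z^2$ for $z\le2$. For $v>2$ we have $\phi(v)\le1/2$, so $R(v)<v$. Thus $g'(z)>2z$, and $g(z)>z^2$, for $z>2$.

Next, for $v>2$,
$$g(R(v))=1+g(R(v/2))+v^2\phi(v).\tag{17}$$
Indeed, both sides tend to 4 as $v\downarrow2$. By (16) and $g'(R(v))=2v$, both have derivative $2v\phi(v)$. Iterating (17) shows that $g$ is unbounded.

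*(b)* Write $z=R(v)$. If $v\le2$, take $I_z(x)=vx$. It has duration 1, final value $z^2$, and satisfies $vx\le1+x^2$.

If $v>2$, take
$$I_z(x)=\begin{cases}2x,&0\le x\le1,\\ 1+g(x),&1\le x\le z^-,\\ 1+g(z^-)+v(x-z^-),&z^-\le x\le z.\end{cases}$$
Both linear pieces are tangent to the convex function $1+g$. Hence $I_z$ is convex and $C^1$, and $I_z\le1+g$.

By (5), $z-z^-=v\phi(v)$, so (17) gives $I_z(z)=g(z)$. By (16), the duration is
$$\frac12+\int_1^{v/2}\frac{\phi(s)}{2s}\,ds+\phi(v)=\frac12+\Big(\frac12-\phi(v)\Big)+\phi(v)=1 .$$

*(c)* Put $p=I_z'$, so that $p(z)=v$. Convexity of $x\mapsto1/x$ gives $1/I'\ge1/p-(I'-p)/p^2$. Integrate, compare the durations, and then integrate by parts:
$$0\le\int_0^z\frac{(I-I_z)'}{p^2}\,dx=\frac{I(z)-g(z)}{v^2}+\int_0^z(I-I_z)\,d(-p^{-2}).$$
If $v\le2$, the measure $d(-p^{-2})$ vanishes. Otherwise it is nonnegative, has mass at most $1/4$, and is carried by $[1,z^-]$, where $I-I_z\le\varepsilon$. The last integral is therefore at most $\varepsilon/4$. **Q.E.D.**
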